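\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bG}{\bar G}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Walking at the Centralized Rate:\\ Near-Minimax Random Walk Learning on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single model travels along the edges of an $N$-node graph and is trained on the heterogeneous data that it meets. For convex losses with bounded gradients, the known dimension-free guarantees for such algorithms multiply the centralized rate $1/\sqrt T$ by a factor that depends on the graph, typically the square root of a mixing time.

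We show that this factor can be removed. We construct a random walk algorithm that, in $T\ge N$ rounds of which only $K$ use an edge, has error $O(\bG R(1/\sqrt T+\Gamma^+/K))$. Here $R$ is the radius of the domain, $\bG$ is the average of the local gradient bounds, and $\Gamma^+$ is an explicit function of the $k$-median costs of the graph. For every connected graph and all $N\le K\le T$, we prove a lower bound for all randomized algorithms that matches the first term up to a constant and the second up to $O(\log^2N)$. On every fixed graph the minimax error is $(1+o(1))\bG R/\sqrt T$ as soon as $K/\sqrt T\to\infty$. A variant learns the importance of the nodes during the run and competes with the best sampling distribution in hindsight.
\end{abstract}

\section{Introduction}
\subsection{Overview and Motivation}

In random walk learning, a Parameter Server (PS) hands a model to one node of a network. The model then travels between neighbors as a token and is updated on local data. Only one node and one link are active at a time, and the PS is needed only at the start and at the end.

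\medskip\noindent{\bf The Price of the Graph.}
Nearby nodes may hold data that are unrepresentative of the network, so consecutive gradients share a bias. Ayache, Dassari and El Rouayheb \cite{ADR} proposed to steer the walk with a sleeping bandit. For convex losses with bounded gradients and $q\in(1/2,1)$, their main theorem bounds the error after $T$ rounds by
\begin{equation}\label{eq:old}
(c_{\mathcal G}+3C^*)/T^{1-q}.
\end{equation}
The constant $c_{\mathcal G}$ grows with $N$ and with the inverse spectral gap. The quantity $C^*$ is the second moment of the gradients under the best sampling distribution, summed over the $T$ rounds, so it may itself grow linearly in $T$. For a Markov chain with mixing time $\tau$, the best general guarantee is of order $\sqrt{\tau/T}$ \cite{Duchi,Dorfman}. In both cases the graph multiplies the leading term.

\medskip\noindent{\bf Moving Slowly.}
These bounds suggest making the walk mix quickly. Our walk instead stays at a node for many steps, and in a large region for longer still. The regions form a tree. Each region has a control variate, which learns the bias of the region from the displacement that the model undergoes there. The graph then affects only a lower-order term, and that term is governed by distances in the graph.

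\subsection{Contribution}
\begin{itemize}
\item We replace \eqref{eq:old} and $\sqrt{\tau/T}$ by a bound whose leading term is that of centralized SGD with optimal importance sampling, including the constant (Theorem~\ref{thm:upper}). Accuracy $\varepsilon$ needs only $O(1/\varepsilon)$ transmissions. We assume no smoothness and no similarity between nodes, and the bound does not depend on the dimension.
\item We give an adaptive version whose leading term depends on the gradients actually seen, weighted by the best sampling distribution in hindsight (Theorem~\ref{thm:adapt}).
\item We prove a lower bound for every graph and every profile of gradient bounds (Theorem~\ref{thm:lower}). This determines the minimax error up to $O(\log^2N)$. With equal gradient bounds it determines the error up to constants on paths, cycles, grids of fixed dimension at least three, complete binary trees, expanders and complete graphs.
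\end{itemize}
These results concern a new algorithm, which needs the topology to be known in advance. We do not sharpen the analysis of the bandit algorithm of \cite{ADR}. The logarithmic gap on general graphs, and the minimax error with fewer than $N$ transmissions, are left open.

\subsection{Prior Work}

\noindent{\bf Random Walk Learning.}
Subgradient methods along a Markov chain were analyzed in \cite{Johansson,Duchi,Dorfman}. The lower bound of order $\sqrt{\tau/T}$ in \cite{Duchi} concerns a data process that the learner does not control, so it does not apply here. For smooth losses, variance-reduced token algorithms appear in \cite{Hendrikx,Even}, and \cite{Even} proves lower bounds in terms of the hitting time of a given chain. Self-repellent walks reduce the asymptotic covariance of the iterates \cite{Hu}. The recent walk with L\'evy jumps \cite{Liu} also uses moves without updates. Its guarantee is for smooth strongly convex losses and keeps the spectral gap in the leading term.

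\medskip\noindent{\bf Local Steps and Data Heterogeneity.}
Proximal terms and control variates are the standard remedies for local drift \cite{FedProx,Scaffold}. For nonsmooth losses, sliding methods need $O(1/\varepsilon)$ communication rounds \cite{Lan,Scaman,FedMLS}. They take order $1/\varepsilon^2$ subgradients \emph{at every node}, which costs a single token order $N/\varepsilon^2$ rounds. Randomized smoothing avoids this at the price of a factor $d^{1/4}$ in communication, in dimension $d$ \cite{Scaman}.

The closest method to ours is that of Zhang and Jaillet \cite{ZJ}, who combine sliding with proximal terms on several time scales. We use such a mixture too, but in their method all agents compute in every iteration. Hierarchical control variates for smooth losses appear in \cite{Fang}. With exact proximal oracles and no graph, the complexity is of order $\sqrt N/\varepsilon$ for small $\varepsilon$ \cite{WS}. A single level of our control variate update resembles Point-SAGA \cite{Defazio}.

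\medskip\noindent{\bf Samplers and Lower Bounds.}
Resampling the levels of a tree at different frequencies is an idea of Koren, Livni and Mansour \cite{KLM}, who used it for bandits with movement costs. Our adaptive rule combines the square-root rule of online variance reduction \cite{Borsos} with AdaGrad step sizes \cite{AdaGrad}. Our hard instances use the classical construction of \cite{NY} and the chains shared between two parties of \cite{AS,WS}. We place the chains in an arbitrary graph with the filtering technique from $k$-median approximation \cite{CGTS}.

\subsection{Organization}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:sampling} constructs the walk. Section~\ref{sec:main} contains the algorithm and the theorems, and Section~\ref{sec:outline} the intermediate results. Section~\ref{sec:ex} evaluates the bounds on standard graphs. The proofs are in the Appendix.

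\section{Setup}\label{sec:setup}

\subsection{Network Model}
The network is a connected undirected graph $\mathcal G=(V,E)$ with $N\ge2$ nodes, shortest-path distance $\dist$ and diameter $\diam$.

\subsection{Data Model and Learning Objective}
Node $i$ has a loss $F_i$. We minimize $F=\frac1N\sum_iF_i$ over $\W\subset\mathbb R^d$, and $w^*$ denotes a minimizer. Norms are Euclidean and $\Pi_\W$ is the projection onto $\W$.

\begin{assumption}\label{a1}
The set $\W$ is closed and convex, and lies within distance $R$ of a given point $w^{(0)}\in\W$. Each $F_i$ is convex on $\W$, with gradient (or a measurable choice of subgradient) $\nabla F_i$.
\end{assumption}

\begin{assumption}\label{a2}
At any $w\in\W$, node $i$ can use a fresh sample to compute $\hat\nabla F_i(w)$, with $\E\hat\nabla F_i(w)=\nabla F_i(w)$ and $\E\|\hat\nabla F_i(w)\|^2\le G_i^2$. The bounds $G_i>0$ are known.
\end{assumption}

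If only a common bound is known, as in \cite{ADR}, take all the $G_i$ equal.

\subsection{Data Heterogeneity}
No relation between the losses is assumed. Put
\[
\bG=\frac1N\sum_iG_i,\qquad \mu_i=\frac{G_i}{N\bG},\qquad f_i=\frac{\bG}{G_i}F_i .
\]
Then $F=\sum_i\mu_if_i$ and $\|\nabla f_i\|\le\bG$. The next definition measures how widely $\mu$ is spread over the graph.

\begin{defn}[Spread]
Let $q_k=\min_{S\subseteq V,\,1\le|S|\le k}\sum_i\mu_i\dist(i,S)$ be the $k$-median cost, and let $L=\lceil\log_{16}N\rceil$. Define
\[
\Gamma=\max_{k\ge1}\sqrt k\,q_k,\qquad
\Gamma^+=\Big(\sum_{l=0}^{L-1}\sqrt{4^l\,q_{16^l}}\Big)^2 .
\]
\end{defn}

Since $q_k$ is nonincreasing and vanishes for $k\ge N$, we have $\Gamma/4\le\Gamma^+\le L^2\Gamma$.

\subsection{Model Update}
A \emph{$(T,K)$-algorithm} starts the token at a node of its choice and runs for $T$ rounds. In each round the active node may compute one stochastic gradient. The token then stays or \emph{hops} to a neighbor. At most $K$ hops are allowed, and the output is a point $\bar w\in\W$. All decisions may be randomized and may depend on the whole past.

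For fixed $\mathcal G$, $(G_i)$ and $R$, the \emph{minimax error} $\mathcal E(T,K)$ is the infimum of the numbers $\varepsilon$ such that some $(T,K)$-algorithm has $\E F(\bar w)-F(w^*)\le\varepsilon$ on every instance satisfying Assumptions~\ref{a1} and~\ref{a2}, in every dimension.

\section{Node Sampling Strategy}\label{sec:sampling}

The construction has two real parameters, a gradient budget $n\ge1$ and a hop budget $K>0$. If $K<24\Gamma^+$ we output $w^{(0)}$. Its error is at most $\bG R$, which satisfies our upper bounds. So assume $K\ge24\Gamma^+$.

\medskip\noindent{\bf The Tree.}
For $0\le j<L$ let $S_j$ attain $q_{16^j}$, and let $S_L=V$. Level $j$ of the tree is a copy of $S_j$. The parent of $c\in S_j$ is a nearest point of $S_{j-1}$. The leaves are the level-$L$ vertices, and we delete vertices with no leaf below them. Level $j$ has at most $16^j$ vertices, and level $0$ is the root $o$. (Constant-factor approximate medians \cite{CGTS} can be used instead, at the cost of a constant factor in $\Gamma^+$.)

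Let $\mu(v)$ be the mass of the leaves below $v$. For a child $c$ of $v$, put $\pi_v(c)=\mu(c)/\mu(v)$.

\medskip\noindent{\bf The Walk.}
Set $D_{L+1}=0$ and, for $1\le j\le L$,
\begin{equation}\label{eq:M}
D_j=2D_{j+1}+q_{16^{j-1}},\qquad \Psi=\sum_{j=1}^L2^j\sqrt{D_j},\qquad M_j^\circ=\frac{2^jK}{2\Psi\sqrt{D_j}} .
\end{equation}
Let $M_j$ be the largest power of two not exceeding $\min\{n,M_j^\circ\}$, and let $M_0=1$.

The walk is one \emph{visit} to the root. A visit to a vertex $v$ of level $j-1<L$ repeats the following $M_j/M_{j-1}$ times: draw a fresh child $c\sim\pi_v$, go to $c$ along a shortest path of $\mathcal G$, visit $c$, and come back. There are thus $M_j$ visits at level $j$. The level-$1$ visits are called \emph{epochs}. Given the history before an epoch, each leaf visit in that epoch is at a $\mu$-distributed node.

\medskip\noindent{\bf Holding Rules.}
A visit to leaf $i$ consists of $n_i$ gradient steps, each of weight $\omega=1/(n_iM_L)$. The weights of all steps sum to one. For step $s$ we write $i_s$, $\omega_s$ and $w_s$ for its node, weight and query point, and $g_s=(\bG/G_{i_s})\hat\nabla F_{i_s}(w_s)$. A holding rule specifies $n_i$ and an inverse step size $\lambda$.

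The \emph{static rule} takes $n_i=\lceil n/M_L\rceil$ and $\lambda=\bG/(R\sqrt n)$.

The \emph{adaptive rule} maintains, for $e\ge0$,
\[
u_{i,e}^2=\mu_i\Big(\frac{\bG^2}{M_1}+\sum_{s\text{ in epochs }1,\dots,e:\ i_s=i}\omega_s\|g_s\|^2\Big),\qquad Z_e=\sum_iu_{i,e}.
\]
In epoch $e$, and after observing $g_s$, respectively, it uses
\[
n_i=\Big\lceil\frac{n\,u_{i,e-1}}{\mu_iZ_{e-1}M_L}\Big\rceil,\qquad
\lambda_s=\frac{\sqrt{H_s}}R,\quad\text{where } H_s=\frac{Z_0^2}n+\sum_{t\le s}\omega_t^2\|g_t\|^2 .
\]
Thus the learned importance changes how long the token stays, while the route is unaffected.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}
Algorithm~\ref{alg} uses the constants
\[
\kappa_j=\frac{4^{j+1}\bG}R,\qquad a_j=\frac{\kappa_j}{M_j},\qquad A_j=\sum_{l=j}^La_l,\qquad \Lambda=\sum_{j=1}^L\kappa_j ,
\]
with $A_{L+1}=0$. Each visit in progress adds two terms to the local loss: a centered control variate $\tilde y$, and a pull of strength $\kappa_j$ towards the point $z$ at which the visit began. The vector $h$ aggregates these terms.

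\begin{algorithm}[t]
\caption{Multiscale Random Walk SGD}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $x=w^{(0)}$, $\lambda=\lambda_0$, and $y_c=0$ for every vertex $c\ne o$.
\STATE {\bf Output:} $\bar w=\textsc{Visit}(o,0)$, where $\textsc{Visit}(v,h)$ is the following procedure.
\IF{$v$ is the leaf $i$}
\FOR{$n_i$ steps, with $\omega=1/(n_iM_L)$}
\STATE $w\leftarrow\Pi_\W\big((\lambda x-\omega h)/(\lambda+\omega\Lambda)\big)$
\STATE $g\leftarrow(\bG/G_i)\hat\nabla F_i(w)$; under the adaptive rule, update $\lambda$
\STATE $x\leftarrow w-(\omega/\lambda)g$
\ENDFOR
\STATE {\bf return} the average of these $n_i$ points $w$
\ELSE
\FOR{$M_j/M_{j-1}$ repetitions, where $j$ is the level of the children of $v$}
\STATE $z\leftarrow x$; draw $c\sim\pi_v$; $\tilde y\leftarrow y_c-\sum_{c'}\pi_v(c')y_{c'}$
\STATE walk to $c$; $\bar w_B\leftarrow\textsc{Visit}(c,\,h-\tilde y-\kappa_jz)$; walk back to $v$
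\STATE $y_{c'}\leftarrow y_{c'}-\frac{\kappa_j}4\big(\mathbf 1\{c'=c\}-\pi_v(c')\big)(\bar w_B-z)$ for each child $c'$ of $v$
\STATE $x\leftarrow x+\frac{a_j}{\lambda+A_j}(\bar w_B-x)$
\STATE if $j=1$, halve the change made during this epoch to every control variate in the tree
\ENDFOR
\STATE {\bf return} the average of these $M_j/M_{j-1}$ points $\bar w_B$
\ENDIF
\end{algorithmic}
\end{algorithm}

On each hop the token carries two vectors, $x$ and either $h$ or $\bar w_B$, and $O(1)$ scalars. Each tree vertex stores its own variables and the control variates of its children, which makes $O(N)$ vectors in the whole network. The halving needs no communication, because a vertex can apply it when the token next arrives. Under the adaptive rule, node $i$ stores $u_{i,e}$ and the token keeps $Z_e$ and $H_s$ up to date.

\subsection{Convergence Guarantees}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} with the static rule computes at most $n+M_L\le2n$ stochastic gradients, makes at most $K$ hops in expectation, and satisfies
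\[
\E F(\bar w)-F(w^*)\le\bG R\left(\frac1{\sqrt n}+\frac{54\sqrt N}n+\frac{940\,\Gamma^+}K\right).
\]
\end{theorem}

The bounds $G_i$ may be loose. The steps at node $i$ have expected total weight $\mu_i$, so the mean square of the gradients actually seen there is measured by
\[
\sigma_i^2=\frac1{\mu_i}\sum_{s:\,i_s=i}\omega_s\|\hat\nabla F_i(w_s)\|^2 .
\]
Let $\bar\sigma=\frac1N\sum_i\sigma_i$. Then $\E\bar\sigma\le\bG$. By Cauchy--Schwarz, $\bar\sigma^2=\inf_p\sum_i\sigma_i^2/(N^2p_i)$ over probability vectors $p$. This is the second moment per step under the best sampling distribution in hindsight, and it plays the role of $C^*/T$ in \eqref{eq:old}.

\begin{theorem}\label{thm:adapt}
Suppose in addition that $\|\hat\nabla F_i(w)\|\le G_i$ almost surely. With the adaptive rule, Algorithm~\ref{alg} uses in expectation at most $2n$ stochastic gradients and $K$ hops, and for an absolute constant $C$,
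\[
\E F(\bar w)-F(w^*)\le\frac{4R\,\E\bar\sigma}{\sqrt n}+C\,\bG R\left(\frac Nn+\frac{\Gamma^+}K\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every connected graph, all $(G_i)$, all $T\ge1$ and all $K\ge N$,
\[
\mathcal E(T,K)\ge\bG R\,\max\left\{\frac1{\sqrt{T+1}},\ 10^{-6}\,\frac\Gamma K\right\}.
\]
This holds even if the losses are differentiable and the nodes return exact values and gradients.
\end{theorem}

\begin{cor}\label{cor}
There are absolute constants $c,C>0$ such that, for $N\le K\le T$,
\[
c\,\bG R\left(\frac1{\sqrt T}+\frac\Gamma K\right)\le\mathcal E(T,K)\le C\,\bG R\left(\frac1{\sqrt T}+\frac{\Gamma^+}K\right).
\]
Moreover, if $\mathcal G$ and $(G_i)$ are fixed, $K\le T$ and $K/\sqrt T\to\infty$, then $\sqrt T\,\mathcal E(T,K)\to\bG R$.
\end{cor}

\section{Proof Outline}\label{sec:outline}

The first lemma accounts for the travel.

\begin{lemma}[Schedule]\label{lem:sched}
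We have $1\le M_1\le\dots\le M_L\le\min\{n,K/(2D_L)\}$. The expected number of hops is at most $K$, and
\[
\sum_{j=1}^L\frac{4^j}{M_j}\le\frac{32\sqrt N}{3n}+\frac{188\,\Gamma^+}K .
\]
\end{lemma}

The central result splits the error into the usual SGD term and one term for each level. It involves no mixing time.

\begin{prop}[Error Decomposition]\label{prop}
For either holding rule, let $\lambda_s$ be the value of $\lambda$ after step $s$, let $\lambda_{\rm end}$ be its last value, and put
\[
\mathcal S=\frac{\lambda_0R^2}2+2R^2(\lambda_{\rm end}-\lambda_0)+\sum_s\frac{\omega_s^2\|g_s\|^2}{2\lambda_s}.
\]
Then $\E F(\bar w)-F(w^*)\le\E\mathcal S+5\bG R\sum_{j=1}^L4^j/M_j$.
\end{prop}

The proof treats the control variates as online learners that compete with the local gradients at the output $\bar w$. The difficulty is that these gradients depend on the future of the walk. We replace them by their conditional expectations at the start of each epoch. These form a bounded martingale, and the halving step pays for its increments.

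For the lower bound we need many sets of nodes, each of which is heavy or far from the others.

\begin{lemma}[Separated Sets]\label{lem:sep}
Let $k$ attain the maximum defining $\Gamma$, and let $\beta=q_k/(14^3k)$. There are $k+1$ disjoint nonempty subsets of $V$ with the following property. If $r(U)$ is the distance from one of these sets $U$ to the union of the others, then $\mu(U)r(U)\ge\beta$ for each $U$, and $\sum_Ur(U)\le2N$.
\end{lemma}

We pair these sets and give each pair a problem on which progress requires alternating between the two sets.

\section{Examples}\label{sec:ex}

We compare guarantees and report no simulations. Suppose that every ball of radius $r$ has at least $N/k$ nodes. A maximal set of nodes at pairwise distances greater than $2r$ then has at most $k$ elements, so $q_k\le2r$. A ball of integer radius $r$ always has at least $\min\{N,r+1\}$ nodes. Hence $q_k\le\min\{\diam,2N/k\}$, and summing two geometric series gives
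\[
\Gamma^+=O\big(\sqrt{N\diam}\,\big)\quad\text{on every graph.}
\]
If balls have $\Omega(\min\{N,r^\alpha\})$ nodes, then $q_k=O((N/k)^{1/\alpha})$. This gives $\Gamma^+=O(\sqrt N)$ for fixed $\alpha>2$, and $\Gamma^+=O(\sqrt N\log^2N)$ for $\alpha=2$. Conversely, for equal $G_i$ the choice $k=\lfloor N/2\rfloor$ gives $\Gamma=\Omega(\sqrt N)$ on every graph, and $k=1$ gives $\Gamma=\Omega(N)$ on paths and cycles.

Table~\ref{tab} lists the results with two baselines. The first is the $\sqrt{\tau/T}$ bound for the lazy Metropolis walk. The second is SGD that travels to an independent uniform node before each step. Both baseline columns bound rounds and hops alike. For coarse accuracies the baselines can be smaller.

\begin{table}[t]
\centering
\caption{Order of the cost of accuracy $\varepsilon$, for equal $G_i$ and $\bG R=1$. Logarithms are omitted in the Metropolis column.}\label{tab}
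\begin{tabular}{l|c|c|c|c}
Graph & Metropolis & Independent nodes & Our rounds & Our hops\\\hline
Path, cycle & $N^2/\varepsilon^2$ & $N/\varepsilon^2$ & $1/\varepsilon^2+N/\varepsilon$ & $N/\varepsilon$\\
2D grid & $N/\varepsilon^2$ & $\sqrt N/\varepsilon^2$ & $1/\varepsilon^2+\sqrt N\log^2N/\varepsilon$ & $\sqrt N\log^2N/\varepsilon$\\
3D grid & $N^{2/3}/\varepsilon^2$ & $N^{1/3}/\varepsilon^2$ & $1/\varepsilon^2+\sqrt N/\varepsilon$ & $\sqrt N/\varepsilon$\\
Complete binary tree & $N/\varepsilon^2$ & $\log N/\varepsilon^2$ & $1/\varepsilon^2+\sqrt N/\varepsilon$ & $\sqrt N/\varepsilon$\\
Complete graph & $1/\varepsilon^2$ & $1/\varepsilon^2$ & $1/\varepsilon^2+\sqrt N/\varepsilon$ & $\sqrt N/\varepsilon$
\end{tabular}
\end{table}

\appendix

\subsection{Proof of Lemma~\ref{lem:sched}}

Let $X\sim\mu$ be a leaf and let $Y_j$ be its ancestor at level $j$. By the choice of parents,
\[
\dist(Y_j,Y_{j-1})\le\dist(X,Y_j)+\dist(X,S_{j-1}),
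\]
and so $\dist(X,Y_{j-1})\le2\dist(X,Y_j)+\dist(X,S_{j-1})$. Downward induction from $Y_L=X$ gives $\E\dist(X,Y_j)\le D_{j+1}$ and $\E\dist(Y_j,Y_{j-1})\le D_j$.

Unrolling \eqref{eq:M} gives $D_j=\sum_{l=j-1}^{L-1}2^{l-j+1}q_{16^l}$, which is positive because $16^{L-1}<N$. Therefore
\[
2^j\sqrt{D_j}\le2\sum_{l=j-1}^{L-1}2^{-(l-j+1)/2}\sqrt{4^lq_{16^l}},
\qquad
\Psi^2\le\frac{4\,\Gamma^+}{(1-2^{-1/2})^2}\le47\,\Gamma^+ .
\]
The numbers $M_j^\circ$ increase with $j$. Since $2\sqrt{D_1}\le\Psi$, we have $M_1^\circ\ge2K/\Psi^2\ge1$. So the $M_j$ are nondecreasing and every ratio $M_j/M_{j-1}$ is an integer.

Each level-$j$ visit is at a vertex distributed as $Y_j$. The expected number of hops is thus at most $\sum_j2M_jD_j\le\sum_j2M_j^\circ D_j=K$. This also shows $M_L\le K/(2D_L)$. Finally, $1/M_j\le2/n+2/M_j^\circ$ and $4^L<4\sqrt N$, so
\[
\sum_j\frac{4^j}{M_j}\le\frac2n\cdot\frac43\cdot4\sqrt N+\frac{4\Psi^2}K
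\le\frac{32\sqrt N}{3n}+\frac{188\,\Gamma^+}K .
\]
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}

Let $\mathcal B_j$ be the set of level-$j$ visits. For $B\in\mathcal B_j$, write $v_B,c_B,z_B,\tilde y_B,\bar w_B$ for the corresponding variables of Algorithm~\ref{alg}, and put $\Delta_B=\bar w_B-z_B$. By construction,
\begin{equation}\label{eq:weights}
\sum_{s\in B}\omega_s=\frac1{M_j},\qquad \bar w_B=M_j\sum_{s\in B}\omega_sw_s .
\end{equation}
The number of steps is bounded by a constant and all the vectors are square integrable, so the expectations below exist.

\medskip\noindent{\bf Step 1: A potential for the model.}
While the deepest visit in progress has level $j$, let $z_1,\dots,z_j$ be the starting points of the visits in progress at levels $1,\dots,j$. Put
\[
\Phi=\frac12\sum_{l=1}^ja_l\|z_l-w^*\|^2+\frac{\lambda+A_{j+1}}2\|x-w^*\|^2 .
\]
Initially $\Phi\le(\lambda_0+A_1)R^2/2$. Starting a visit does not change $\Phi$, because $z=x$ at that moment.

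When $B\in\mathcal B_j$ ends, the new $x$ is the average of $\bar w_B$ and the old $x$ with weights proportional to $a_j$ and $\lambda+A_{j+1}$. By convexity, $\Phi$ increases by at most
\begin{equation}\label{eq:close}
\frac{a_j}2\big(\|\bar w_B-w^*\|^2-\|z_B-w^*\|^2\big).
\end{equation}

Now consider a step $s$ that takes $x$ to $x^+$. The optimality condition of the projection is $\ip{\omega_s(h+\Lambda w_s)+\lambda_{s-1}(w_s-x)}{w^*-w_s}\ge0$. It implies
\[
\omega_s\ip{h+\Lambda w_s}{w_s-w^*}\le\frac{\lambda_{s-1}}2\big(\|x-w^*\|^2-\|w_s-w^*\|^2\big).
\]
Expanding $x^+=w_s-\omega_sg_s/\lambda_s$ gives
\[
\omega_s\ip{g_s}{w_s-w^*}=\frac{\lambda_s}2\big(\|w_s-w^*\|^2-\|x^+-w^*\|^2\big)+\frac{\omega_s^2\|g_s\|^2}{2\lambda_s}.
\]
Since $\lambda_s\ge\lambda_{s-1}$ and $\|w_s-w^*\|\le2R$, the step increases $\Phi$ by at most
\begin{equation}\label{eq:step}
-\omega_s\ip{g_s+h+\Lambda w_s}{w_s-w^*}+\frac{\omega_s^2\|g_s\|^2}{2\lambda_s}+2R^2(\lambda_s-\lambda_{s-1}).
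\end{equation}
Here $h+\Lambda w_s$ is the sum of $\kappa_j(w_s-z_B)-\tilde y_B$ over the $L$ visits $B\in\mathcal B_j$, $1\le j\le L$, that contain $s$. By \eqref{eq:weights} and Jensen's inequality,
\begin{align*}
\sum_{s\in B}\omega_s\kappa_j\ip{w_s-z_B}{w_s-w^*}&\ge a_j\ip{\bar w_B-z_B}{\bar w_B-w^*}\\
&=\frac{a_j}2\big(\|\Delta_B\|^2+\|\bar w_B-w^*\|^2-\|z_B-w^*\|^2\big).
\end{align*}
Add all the increments \eqref{eq:close} and \eqref{eq:step}, and use $\Phi\ge0$ at the end. This yields
\[
\sum_s\omega_s\ip{g_s}{w_s-w^*}\le\mathcal S+\frac{A_1R^2}2+\sum_j\sum_{B\in\mathcal B_j}\Big(\frac{\ip{\tilde y_B}{\bar w_B-w^*}}{M_j}-\frac{a_j}2\|\Delta_B\|^2\Big).
\]

We now take expectations. Given the history just before $c_B$ is drawn, $z_B$ is fixed and $\tilde y_B$ has mean zero. So $\bar w_B-w^*$ may be replaced by $\Delta_B$. On the left, $\omega_s$, $i_s$ and $w_s$ are fixed before the sample defining $g_s$ is drawn. Also $\E\sum_s\omega_sf_{i_s}(w^*)=F(w^*)$. By convexity of the $f_i$,
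\begin{equation}\label{eq:A}
\E\sum_s\omega_sf_{i_s}(w_s)-F(w^*)\le\E\mathcal S+\frac{A_1R^2}2+\sum_j\E\sum_{B\in\mathcal B_j}\Big(\frac{\ip{\tilde y_B}{\Delta_B}}{M_j}-\frac{a_j}2\|\Delta_B\|^2\Big).
\end{equation}

\medskip\noindent{\bf Step 2: Predictable affine minorants.}
For a leaf $i$, define the random affine function $\phi_i(w)=f_i(\bar w)+\ip{\nabla f_i(\bar w)}{w-\bar w}$ on $\mathbb R^d$. For the other vertices put $\phi_v=\sum_c\pi_v(c)\phi_c$. Then $\phi_o(\bar w)=F(\bar w)$.

Let $\mathcal F_e$ be the history up to the end of epoch $e$, with $\mathcal F_0$ trivial. Let $\phi_v^e=\E[\phi_v\mid\mathcal F_e]$, taken coefficient by coefficient, and let $\theta_v^e$ be its slope. We still have $\phi_i^e\le f_i$ on $\W$ and $\phi^e_v=\sum_c\pi_v(c)\phi^e_c$. The slopes form a martingale in $e$, so
\begin{equation}\label{eq:mart}
\|\theta_v^e\|\le\bG,\qquad\sum_{e=1}^{M_1}\E\|\theta_v^e-\theta_v^{e-1}\|^2\le\bG^2 .
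\end{equation}

Write $\bar w_e,z_e,\Delta_e$ for the variables of epoch $e$, and $e(B)$ for the epoch containing $B$. For a step in epoch $e$, bound $f_{i_s}$ below by $\phi_{i_s}^{e-1}$ and telescope along the path from $o$ to $i_s$. By \eqref{eq:weights},
\[
\sum_s\omega_sf_{i_s}(w_s)\ge\frac1{M_1}\sum_e\phi_o^{e-1}(\bar w_e)+\sum_j\frac1{M_j}\sum_{B\in\mathcal B_j}\big(\phi_{c_B}^{e(B)-1}-\phi_{v_B}^{e(B)-1}\big)(\bar w_B).
\]
Let $\tilde\theta_B$ be the slope of the last difference. The value of that difference at $z_B$ has mean zero, given the history just before $c_B$ is drawn. Hence
\begin{equation}\label{eq:B}
\E\sum_s\omega_sf_{i_s}(w_s)\ge\frac1{M_1}\sum_e\E\phi_o^{e-1}(\bar w_e)+\sum_j\frac1{M_j}\E\sum_{B\in\mathcal B_j}\ip{\tilde\theta_B}{\Delta_B}.
\end{equation}

The point $\bar w_e$ is $\mathcal F_e$-measurable and $\bar w$ is the average of these points. So $\E F(\bar w)=\frac1{M_1}\sum_e\E\phi_o^e(\bar w_e)$. The point $z_e$ is $\mathcal F_{e-1}$-measurable, so $\E(\phi_o^e-\phi_o^{e-1})(z_e)=0$. Young's inequality and \eqref{eq:mart} now give
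\begin{equation}\label{eq:C}
\E F(\bar w)-\frac1{M_1}\sum_e\E\phi_o^{e-1}(\bar w_e)=\frac1{M_1}\sum_e\E\ip{\theta_o^e-\theta_o^{e-1}}{\Delta_e}\le\frac{\bG^2}{a_1M_1^2}+\frac{a_1}4\sum_e\E\|\Delta_e\|^2 .
\end{equation}

\medskip\noindent{\bf Step 3: Regret of the control variates.}
Fix $j$. Stack the vectors $y_c$ and $\theta_c^e$ over the level-$j$ vertices into vectors $y$ and $\theta^e$. For $B\in\mathcal B_j$, let $\zeta_B$ have block $(\mathbf 1\{c=c_B\}-\pi_{v_B}(c))\Delta_B$ at each child $c$ of $v_B$, and zero elsewhere. Then $\|\zeta_B\|^2\le2\|\Delta_B\|^2$. The vector $y$ is constant during $B$ and then becomes $y^+=y-\kappa_j\zeta_B/4$. With $e=e(B)$,
\begin{equation}\label{eq:ogd}
\ip{\tilde y_B-\tilde\theta_B}{\Delta_B}=\ip{y-\theta^{e-1}}{\zeta_B}\le\frac2{\kappa_j}\big(\|y-\theta^{e-1}\|^2-\|y^+-\theta^{e-1}\|^2\big)+\frac{\kappa_j}4\|\Delta_B\|^2 .
\end{equation}

Let $y^e$ be the value of $y$ after the halving that ends epoch $e$, with $y^0=0$, and let $\xi_e=y^e-y^{e-1}$. Just before that halving, $y=y^{e-1}+2\xi_e$. Over epoch $e$, the differences of squares in \eqref{eq:ogd} therefore telescope to
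\begin{align*}
X_e&=4\ip{\theta^{e-1}-y^{e-1}}{\xi_e}-4\|\xi_e\|^2\\
&=4\ip{\theta^e}{\xi_e}-2\big(\|y^e\|^2-\|y^{e-1}\|^2\big)-4\ip{\theta^e-\theta^{e-1}}{\xi_e}-2\|\xi_e\|^2\\
&\le4\ip{\theta^e}{\xi_e}-2\big(\|y^e\|^2-\|y^{e-1}\|^2\big)+2\|\theta^e-\theta^{e-1}\|^2 .
\end{align*}
Since $\xi_e$ is $\mathcal F_e$-measurable, $\E\ip{\theta^e}{\xi_e}=\E\ip{\theta^{M_1}}{\xi_e}$. Summing over $e$,
\[
\sum_e\E X_e\le\E\big[4\ip{\theta^{M_1}}{y^{M_1}}-2\|y^{M_1}\|^2\big]+2\sum_e\E\|\theta^e-\theta^{e-1}\|^2\le4\cdot16^j\bG^2 .
\]
The last inequality uses $4\ip\theta y-2\|y\|^2\le2\|\theta\|^2$, and \eqref{eq:mart} for at most $16^j$ vertices. Dividing the sum of \eqref{eq:ogd} by $M_j$, we obtain
\begin{equation}\label{eq:D}
\frac1{M_j}\E\sum_{B\in\mathcal B_j}\ip{\tilde y_B-\tilde\theta_B}{\Delta_B}\le\frac{8\cdot16^j\bG^2}{\kappa_jM_j}+\frac{a_j}4\E\sum_{B\in\mathcal B_j}\|\Delta_B\|^2 .
\end{equation}

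\medskip\noindent{\bf Step 4: Conclusion.}
Combine \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:C} and \eqref{eq:D}. Each $\|\Delta_B\|^2$ has a nonpositive total coefficient. Hence
\begin{align*}
\E F(\bar w)-F(w^*)&\le\E\mathcal S+\sum_j\Big(\frac{\kappa_jR^2}{2M_j}+\frac{8\cdot16^j\bG^2}{\kappa_jM_j}\Big)+\frac{\bG^2}{\kappa_1M_1}\\
&=\E\mathcal S+4\bG R\sum_j\frac{4^j}{M_j}+\frac{\bG R}{16M_1},
\end{align*}
which proves the proposition.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:adapt}}

Under the static rule there are $n'=M_L\lceil n/M_L\rceil\in[n,n+M_L]$ steps, each of weight $1/n'$. Thus
\[
\E\mathcal S\le\frac{\lambda R^2}2+\frac{\bG^2}{2\lambda n}=\frac{\bG R}{\sqrt n}.
\]
Proposition~\ref{prop} and Lemma~\ref{lem:sched} give Theorem~\ref{thm:upper}.

Under the adaptive rule, $\sum_i\mu_in_i\le n/M_L+1$ in each epoch. So the expected number of steps is at most $n+M_L\le2n$. An epoch has total weight $1/M_1$ and $\|g_s\|\le\bG$. Hence $u_{i,e}^2\le u_{i,e-1}^2+u_{i,0}^2\le2u_{i,e-1}^2$. A step at node $i$ in epoch $e$ has $\omega_s\le\mu_iZ_{e-1}/(nu_{i,e-1})$. Consequently
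\begin{align*}
\sum_{s\text{ in epoch }e}\omega_s^2\|g_s\|^2&\le\frac{Z_{e-1}}n\sum_i\frac{u_{i,e}^2-u_{i,e-1}^2}{u_{i,e-1}}\\
&\le\frac{1+\sqrt2}nZ_{e-1}(Z_e-Z_{e-1})\le\frac{1+\sqrt2}{2n}(Z_e^2-Z_{e-1}^2).
\end{align*}
It follows that $H_{\rm end}\le(1+\sqrt2)Z_{M_1}^2/(2n)$. Since $\sum_s(H_s-H_{s-1})/\sqrt{H_s}\le2\sqrt{H_{\rm end}}$, we get
\[
\mathcal S\le3R\sqrt{H_{\rm end}}\le4RZ_{M_1}/\sqrt n .
\]
The definitions give $u_{i,M_1}^2=u_{i,0}^2+\sigma_i^2/N^2$, so $Z_{M_1}\le Z_0+\bar\sigma$. Finally,
\[
\frac{Z_0}{\sqrt n}\le\bG\sqrt{\frac N{nM_1}}\le\frac{\bG}2\Big(\frac Nn+\frac1{M_1}\Big).
\]
Proposition~\ref{prop} and Lemma~\ref{lem:sched} give Theorem~\ref{thm:adapt}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sep}}

By the choice of $k$, we have $q_k>0$ and $q_{196k}\le q_k/14$. Let $S'$ attain $q_{196k}$. Partition $V$ into cells $V_c$, $c\in S'$, by assigning each node to a nearest center. Put
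\[
b_c=\sum_{i\in V_c}\mu_i\dist(i,c),\qquad\rho_c=\frac{b_c+\beta}{\mu(V_c)} .
\]
Scan the centers in nondecreasing order of $\rho_c$. Keep $c$ if its distance to every center already kept exceeds $6\rho_c$. Every $c\in S'$ is within $6\rho_c$ of the kept set $S$, so
\[
\sum_i\mu_i\dist(i,S)\le\sum_{c\in S'}\big(b_c+6\mu(V_c)\rho_c\big)\le7q_{196k}+6\cdot196k\beta\le\frac{13}{14}q_k .
\]
Hence $|S|\ge k+1$. For $k+1$ of the kept centers, let $U_c=\{i\in V_c:\dist(i,c)\le2\rho_c\}$. Markov's inequality gives $\mu(U_c)\ge\mu(V_c)/2$. Two kept centers $c,c'$ are more than $6\max\{\rho_c,\rho_{c'}\}$ apart, so $r(U_c)\ge2\rho_c$. Thus $\mu(U_c)r(U_c)\ge\mu(V_c)\rho_c\ge\beta$.

The open balls of radius $r(U_c)/2$ around these centers are disjoint. Each contains at least $r(U_c)/2$ nodes of a shortest path to another center. Therefore $\sum_cr(U_c)\le2N$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

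Let $\W$ be the ball of radius $R$ around $w^{(0)}=0$. We specify convex, differentiable, $\bG$-Lipschitz functions $f_i$ and set $F_i=(G_i/\bG)f_i$. It suffices to bound the expected error of an arbitrary algorithm on a random instance.

\medskip\noindent{\bf Hidden coordinates.}
Split the coordinates into $Q$ groups of size $d_0$, and choose one index from each group, uniformly and independently. The losses depend only on these $Q$ hidden coordinates. In each construction we describe a simulated oracle. It reveals hidden indices according to the history, and its answers depend only on revealed indices. In a simulated run the unrevealed indices therefore remain uniform given the history.

Fix $\delta>0$. Call a query or the output \emph{lucky} if it has absolute value at least $\delta$ at a hidden index that was unrevealed when the point was chosen. A point of $\W$ has at most $R^2/\delta^2$ coordinates of that size. So a simulated run has a lucky point with probability at most $(T+1)QR^2/(\delta^2d_0)$, which tends to zero as $d_0\to\infty$. We will check that the simulated answer to a query that is not lucky is the true answer. When no point is lucky, the real and simulated runs then coincide.

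\medskip\noindent{\bf The first term.}
This is the argument of \cite{NY}, with smoothing. Let $x_1,\dots,x_{T+1}$ be the hidden coordinates of $w$. Give every node the function
\[
f(w)=\bG\,\E_\eta\max_{t\le T+1}(x_t-4\delta t+\eta_t),
\]
where the $\eta_t$ are independent and uniform on $[0,\delta]$. It is convex and $\bG$-Lipschitz. It is differentiable because ties have probability zero.

At the $s$th query, the simulated oracle reveals the $s$th index and restricts the maximum to $t\le s$. If the query is not lucky, then $|x_t|<\delta$ for all $t\ge s$. In a neighborhood of the query, term $s$ then exceeds all later terms, so the answer is true.

An output that is not lucky has $f\ge-\bG\delta(4T+5)$. On the other hand, setting every $x_t=-R/\sqrt{T+1}$ shows that $\min_\W f\le-\bG R/\sqrt{T+1}$. Letting $d_0\to\infty$ and then $\delta\to0$ gives $\mathcal E(T,K)\ge\bG R/\sqrt{T+1}$.

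\medskip\noindent{\bf The second term.}
From the sets of Lemma~\ref{lem:sep}, form $m=\lfloor(k+1)/2\rfloor\ge k/2$ disjoint pairs $(U_b,U_b')$ with $\mu(U_b)\le\mu(U_b')$. Put
\[
r_b=r(U_b),\qquad\ell_b=\lfloor12K/(mr_b)\rfloor .
\]
A pair with $\ell_b\ge1$ receives hidden coordinates $x_{b,1},\dots,x_{b,\ell_b}$ and a constant $x_{b,0}=R/\sqrt{m\ell_b}$.

Let $\psi$ vanish on $(-\infty,2\delta]$, with $\psi'$ increasing linearly from $0$ to $1$ on $[2\delta,4\delta]$ and equal to $1$ afterwards. Then $\psi$ is convex and differentiable, and $\psi(t)\ge t-3\delta$. For $1\le t\le\ell_b$, \emph{term $t$} of pair $b$ is
\[
\frac{\bG}{\sqrt{\ell_b}}\,\psi(x_{b,t-1}-x_{b,t}).
\]
Each node of $U_b'$ owns the odd terms and each node of $U_b$ owns the even terms. The function $f_i$ is the sum of the terms that $i$ owns, and is zero if there are none. Terms of the same parity use disjoint coordinates, so $\|\nabla f_i\|\le\bG$. The point with $x_{b,t}=x_{b,0}$ for all $b,t$, and zeros elsewhere, lies in $\W$. Hence $\min_\W F=0$.

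The simulated oracle keeps a counter $P_b$ for each pair, initially zero. When a node that owns term $P_b+1$ is queried, it increases $P_b$ by one and reveals the index of $x_{b,P_b}$. Every query is then answered using only the node's terms with $t\le P_b$. By parity, every omitted term has $t\ge P_b+2$ and so involves two unrevealed coordinates. If the query is not lucky, such a term vanishes near the query, and the answer is true.

Consider a run with no lucky point, and let $P_b$ now denote the final counters. An increase of the counter to an even value happens in $U_b$, and the preceding increase happens in $U_b'$. Between the two, the token makes a passage into $U_b$ from another of the $k+1$ sets, meeting none of these sets on the way. Such a passage takes at least $r_b$ hops, and different passages are disjoint in time. Thus $\sum_b\lfloor P_b/2\rfloor r_b\le K$. By Lemma~\ref{lem:sep} and $K\ge N$,
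\[
\sum_b(P_b+1)r_b\le2K+2\sum_br_b\le6K .
\]
So at least $m/2$ pairs satisfy $(P_b+1)r_b\le12K/m$, which means $P_b<\ell_b$.

For each such pair the output has $|x_{b,\ell_b}|<\delta$. If $\delta$ is small enough, then
\[
\sum_{t=1}^{\ell_b}\psi(x_{b,t-1}-x_{b,t})\ge x_{b,0}-\delta-3\delta\ell_b\ge x_{b,0}/2 .
\]
The pair therefore contributes to $F$ at least
\[
\mu(U_b)\,\frac{\bG R}{2\sqrt m\,\ell_b}\ge\frac{\mu(U_b)r_b\sqrt m\,\bG R}{24K}\ge\frac{\beta\sqrt m\,\bG R}{24K}.
\]
For large $d_0$, with probability at least $1/2$ no point is lucky. The expected error is then at least
\[
\frac{\beta m^{3/2}\bG R}{96K}\ge\frac{\Gamma\,\bG R}{96\cdot2^{3/2}\cdot14^3\,K}\ge10^{-6}\,\frac{\Gamma\,\bG R}K .
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds we turn the expected hop budget into a strict one. The route of Algorithm~\ref{alg} does not depend on the data. It can therefore be drawn in advance, conditioned on an event $\mathcal A$ that limits its length. The error is nonnegative, so this multiplies the bound on its expectation by at most $1/\Pr(\mathcal A)$. The number of rounds is at most the number of gradients plus the number of hops.

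For the first claim we may assume $T\ge4$, since otherwise $w^{(0)}$ suffices. Apply Theorem~\ref{thm:upper} with budgets $T/4$ and $K/4$. Let $\mathcal A$ be the event of at most $K/2$ hops, which has probability at least $1/2$. The result is a $(T,K)$-algorithm, and $\sqrt N/T\le1/\sqrt T$ gives the stated bound.

For the limit, fix $\gamma\in(0,1)$ and use the budgets $n=(1-\gamma)T$ and $K'=(K\sqrt T)^{1/2}$. Then $K'=o(K)$ and $K'/\sqrt T\to\infty$. By Lemma~\ref{lem:sched}, $M_L=O(K')=o(T)$. By Markov's inequality, the event $\mathcal A$ of at most $\gamma K/2$ hops has probability tending to one. For large $T$ we thus obtain a $(T,K)$-algorithm, and
\[
\limsup\sqrt T\,\mathcal E(T,K)\le\bG R/\sqrt{1-\gamma}.
\]
Letting $\gamma\to0$ completes the proof.\hfill$\square$

\end{document}
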